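\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
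\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{The Exact Rate of Weak Stability for Optimal Consumption\\ in Bounded Gaussian Rough Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abi Jaber, Gutekunst, Herdegen and Hobson showed that the backward equation for infinite-horizon investment and consumption under an integrated variance clock is stable under ordinary weak convergence of the clock and its martingale. We find the exact rate of this stability at rough Gaussian Volterra models with kernel $K$. We assume risk aversion $R>1$, constant market coefficients, and a smooth volatility function that is bounded, bounded away from zero, and has a positive slope decaying at most polynomially. For every small $\varepsilon$ we construct a second market with exactly the same clock, whose martingale stays within $\varepsilon$ of the original one. Its optimal consumption rate differs by the order $\|K\|_{L^2(0,\varepsilon)}$ and, if the market is incomplete, its value differs by the order $\|K\|^2_{L^2(0,\varepsilon)}$. We prove matching upper bounds, allowing singular competing clocks, in a non-adapted Wasserstein distance of sufficiently high order in which differences of clocks enter through their square root. For the fractional kernel with Hurst index $h\in(0,\frac12)$ the two rates are $\varepsilon^h$ and $\varepsilon^{2h}$. For other completely monotone kernels they are arbitrarily slow. In contrast, complete Volterra Heston markets are Lipschitz stable under uniform perturbations, with a constant that does not depend on the kernel.
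\end{abstract}

\section{Introduction}

Stochastic control problems are usually not continuous under weak convergence of the underlying processes. A small change of the paths can reveal information about the future, and the optimal control reacts to this information. Stability results therefore tend to use a finer topology that keeps track of the filtration.

Abi Jaber, Gutekunst, Herdegen and Hobson \cite{AGHH} recently found a class of investment--consumption problems for which weak convergence is enough. In their integrated variance clock (IVC) models, the investment opportunities are driven by a continuous local martingale $M$ with the predictable representation property, and the clock is $U=\langle M\rangle$. The candidate value and optimal controls are read off from the solution of the infinite-horizon IVC-BSDE
\[
dF_t=-pF_t^{1-\frac1p}\,dt+pF_t\,(\eta_0\,dt+\eta_1\,dU_t)+Z_t\,dM_t,
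\]
where $p\ge1$ and $\eta_0,\eta_1>0$ depend on preferences and market coefficients. In particular, the consumption rate is $F^{-1/p}$. By \cite[Thm.~3.15]{AGHH}, weak convergence of $(U,M)$ and a first moment bound imply weak convergence of $(F,\int Z\dd U)$. The approximating filtrations are not required to converge.

That theorem is proved by compactness and gives no rate. A rate is what one needs in order to judge whether a model that reproduces prices and realised variance up to a small error also gives nearly the right decisions. We show that no general rate exists, and that under rough volatility the best possible rate is set by the singularity of the kernel.

\subsection*{Our contributions}

We take risk aversion $R>1$ and constant market coefficients. Under the minimal distortion measure, the reference model is
\begin{equation}\label{eq:ref}
Y_t=\int_0^tK(t-u)\dd B_u,\qquad M_t=\int_0^t\sigma(Y_u)\dd B_u,\qquad U_t=\int_0^t\sigma(Y_u)^2\dd u .
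\end{equation}
The kernel $K$ is decreasing, locally square-integrable and singular at zero. The function $\sigma$ is smooth, increasing, bounded and bounded away from zero. Assumption~\ref{ass} gives the precise conditions. The rates are expressed through
\[
\omega(\varepsilon)=\Big(\int_0^\varepsilon K(u)^2\dd u\Big)^{1/2}.
\]

Our main contribution is a lower bound (Theorem~\ref{thm:lower}). For every small $\varepsilon$ we construct an IVC model with
\[
U'=U,\qquad \sup_{t\ge0}|M'_t-M_t|\le\varepsilon\quad\text{a.s.},
\]
in which the optimal consumption rate differs from the original one by at least $c\,\omega(\varepsilon)$ in mean. If the market is incomplete, the values differ by at least $c\,\omega(\varepsilon)^2$. No statistic of the clock separates the two models under their minimal distortion measures, and their log-prices never differ by more than $\varepsilon$.

Secondly, we show that this example is extremal (Theorem~\ref{thm:upper}). Every IVC model with the same constants at distance $\varepsilon$ from \eqref{eq:ref} changes $(F,\int Z\dd U)$ on bounded time intervals by at most $C\omega(\varepsilon)$, and changes $F_0$ by at most $C\omega(\varepsilon)^2$. The competing clock may be singular. The distance is an ordinary Wasserstein distance of sufficiently high order, built from $|M-M'|+|U-U'|^{1/2}$, and it metrises the weak convergence used in \cite{AGHH}. For the fractional kernel the two exponents are exactly $h$ and $2h$. At the value $h\approx0.1$ reported by Gatheral, Jaisson and Rosenbaum \cite{GJR}, the worst-case error in consumption is of order $\varepsilon^{0.1}$. Other completely monotone kernels give rates slower than any prescribed one (Corollary~\ref{cor}).

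Thirdly, we show that rough variance alone does not cause the slow rate. In the complete Volterra Heston market, a uniform perturbation of size $\varepsilon$ changes $\log F$ by at most $C\varepsilon$, even in the hyper-rough regime (Theorem~\ref{thm:heston}).

What matters is the roughness of the hedge. In \eqref{eq:ref}, the process $Z$ is a more regular process divided by $\sigma(Y)$, so its increments over a time $\varepsilon$ have a predictable part of size $\omega(\varepsilon)$. We give $M$ a bounded drift that follows the sign of this predictable part and is reversed a time $\varepsilon$ later. The drift moves $M$ by at most $\varepsilon$, but it moves $\int Z\dd M$ by the order $\omega(\varepsilon)$. Its overall direction is chosen by a coin, in such a way that averaging over the coin restores the original law exactly. The coin is then written into an initial piece of the path of $M'$.

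\subsection*{Related literature}

The closest result is \cite[Thm.~3.15]{AGHH}. Bayraktar, Dolinsky and Guo \cite{BDG} give conditions for the continuity of terminal-wealth utility maximisation under weak convergence, together with counterexamples. Larsen and \v{Z}itkovi\'c \cite{LZ} treat perturbations on a fixed stochastic basis. Robustness of martingale representations and BSDEs is studied by Jacod, M\'el\'eard and Protter \cite{JMP}, Briand, Delyon and M\'emin \cite{BDM}, and Papapantoleon, Possama\"i and Saplaouras \cite{PPS}. These are convergence results without rates. Rates are known for particular schemes, such as the random walk approximation in Briand, Geiss, Geiss and Labart \cite{BGGL}.

Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder \cite{BBBE} obtain Lipschitz estimates in the adapted Wasserstein distance. In discrete time, Blanchet, Larsson, Park and Wiesel \cite{BLPW} bound that distance by the square root of the ordinary one when both laws have Lipschitz transition kernels. We work in continuous time and impose regularity on only one of the two models. We are not aware of an earlier sharp rate for a control problem in this situation.

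Several ingredients are borrowed. Hiding information in a small perturbation is the standard example of adapted transport, see \cite{BBBE,BLPW}. There the hidden information predicts the process itself, whereas here $M'$ must remain a martingale. Writing a measure as the average of two tilted measures is the argument by which Jacod and Yor \cite{JY} link extremality to martingale representation, and our example is an approximate version of it. The resulting drift is an information drift as in Pikovsky and Karatzas \cite{PK}. Betting on the sign of a conditional increment is familiar from proofs of the Bichteler--Dellacherie theorem, see Beiglb\"ock and Siorpaes \cite{BS}. The exponent $h$ also appears as the strong discretisation order of rough volatility integrals in Neuenkirch and Shalaiko \cite{NS}, and a discretisation error of this kind is one term in our upper bound.

\subsection*{Outline}

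Section~\ref{sec:setting} fixes the models and the distance. Section~\ref{sec:control} identifies the control process of the reference model. Section~\ref{sec:rate} states and proves the two bounds, and Section~\ref{sec:heston} treats the Volterra Heston model. Appendix~\ref{app} contains the facts about kernels that we use.

\section{Rough Integrated Variance Clock Models}\label{sec:setting}

Fix a risk aversion $R>1$, a correlation $\rho\in[-1,1]$, an interest rate $r>0$, an impatience rate $\delta>0$ and an excess return per unit variance $\Lambda\ne0$. These constants are the same in all models. Set
\[
p=(1-\rho^2)R+\rho^2,\qquad q=1-\frac1p,\qquad \eta_0=\frac{\delta+(R-1)r}{R},\qquad \eta_1=\frac{R-1}{2R^2}\Lambda^2 .
\]
Then $p\ge1$, with $p>1$ exactly in the incomplete case $|\rho|<1$. As in the stability theorem of \cite{AGHH}, we describe a model under its minimal distortion measure $\Q$. Our $M$ and $p$ are denoted by $\tilde M$ and $R_\rho$ there.

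\begin{definition}
A \emph{factor} is a continuous $\Q$-local martingale $M$ with $M_0=0$ such that its right-continuous augmented filtration $\FF^M$ is trivial at time $0$, $M$ has the predictable representation property in $\FF^M$, and $\cE(\frac{R-1}{R}\rho\Lambda M)$ is a martingale. Its \emph{clock} is $U=\langle M\rangle$, and we set $H_t=\eta_0t+\eta_1U_t$.
\end{definition}

A factor defines an IVC market, realised on path space. The physical measure has density process $\cE(\frac{R-1}{R}\rho\Lambda M)$ and, with an independent Brownian motion $W^\perp$,
\begin{equation}\label{eq:market}
\frac{dS_t}{S_t}=r\,dt+\Lambda\,dU_t+\rho\,d\Big(M_t-\frac{R-1}{R}\rho\Lambda U_t\Big)+\sqrt{1-\rho^2}\,dW^\perp_{U_t}.
\end{equation}
The agent maximises expected discounted power utility of consumption over $[0,\infty)$. We use the following results.

\begin{theorem}[{\cite[Lem.~3.1, Thms.~3.4 and 3.10, Ex.~4.4]{AGHH}}]\label{thm:known}
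For every factor, the equation
\[
F_t=\E\Big[\int_t^\infty e^{-p(H_s-H_t)}pF_s^q\dd s\Bigm|\cF^M_t\Big]
\]
has a unique solution satisfying
\begin{equation}\label{eq:apriori}
\E\Big[\int_t^\infty e^{-(H_s-H_t)}\dd s\Bigm|\cF^M_t\Big]^p\le F_t\le\eta_0^{-p}.
\end{equation}
It is the limit of the fixed point iteration started at $\eta_0^{-p}$, and for a predictable control process $Z$,
\begin{equation}\label{eq:bsde}
dF_t=-pF_t^q\,dt+pF_t\,dH_t+Z_t\,dM_t .
\end{equation}
The same holds if $H$ is replaced by the time integral of a bounded $\FF^M$-progressive process that is at least $\eta_0$. If the clock of a factor is Lipschitz with a deterministic constant, then the value for initial wealth $x$ and the optimal consumption and investment fractions in \eqref{eq:market} are
\begin{equation}\label{eq:controls}
V=\frac{x^{1-R}}{1-R}F_0^{R/p},\qquad \Xi=F^{-1/p},\qquad \Pi=\frac\Lambda R+\frac\rho p\frac ZF .
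\end{equation}
\end{theorem}

Primes always refer to a second factor, and dots denote derivatives. A \emph{coupling} of two factors is any joint law of $(M,M')$ with the given marginals. No causality is required, and neither process need be a martingale in the joint filtration. Writing $\|\cdot\|_m$ for the $L^m$-norm, we set
\[
\dist=\sup_{t\ge0}\frac{1\wedge\big(|M_t-M'_t|+|U_t-U'_t|^{1/2}\big)}{1+t},\qquad \cW_m(M,M')=\inf_{\text{couplings}}\|\dist\|_m .
\]
The square root gives both terms the same Brownian scaling. Since $\dist$ is a bounded metric for locally uniform convergence, $\cW_m$ metrises weak convergence of $(U,M)$, or equivalently of $(H,M)$, for every $m\in[1,\infty)$.

Until the end of Section~\ref{sec:rate}, $M$ is the reference model \eqref{eq:ref}, where $B$ is a $\Q$-Brownian motion with filtration $(\cF_t)_{t\ge0}$ and we take a predictable version of $Y$. The following assumption is in force.

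\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item The kernel $K\in L^2_{\mathrm{loc}}([0,\infty))$ is positive, non-increasing and continuously differentiable on $(0,\infty)$, and $\limsup_{t\downarrow0}K(2t)/K(t)<1$.
\item The function $\sigma\in C^2(\R)$ and its first two derivatives are bounded, $\inf\sigma>0$, and $\dot\sigma(x)\ge c(1+|x|)^{-C}$ for some $c,C>0$.
\end{enumerate}
\end{assumption}

\begin{example}
The kernels $K(t)=t^{h-1/2}e^{-at}$ with $h\in(0,\frac12)$ and $a\ge0$ satisfy (i), and $\omega(\varepsilon)\sim\varepsilon^h/\sqrt{2h}$. The function $\sigma=2+\arctan$ satisfies (ii). One can also let $\sigma$ agree with an exponential on any compact interval, which gives a smoothly truncated model of the rough Bergomi type \cite{BFG}.
\end{example}

We write $g=1/\sigma$, $v=\sigma^2$, $\eta=\eta_0+\eta_1v$ and $\eta_2=\sup\eta$. Positive constants $c,C$ may change from line to line. They depend on the reference model and the fixed market constants, but never on $\varepsilon$ or on the second factor.

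A positive non-increasing locally integrable kernel has a non-negative resolvent of the first kind, that is, a locally finite measure $L\ge0$ with $K*L=1$ a.e.\ \cite[Thm.~5.5.5]{GLS}. Since $K\ge K(1)$ on $(0,1]$, we have $L([0,t])\le C(1+t)$. Stochastic Fubini gives $\int_0^\cdot Y_u\dd u=K*B$, and hence
\begin{equation}\label{eq:invert}
L*\int_0^\cdot Y_u\dd u=\int_0^\cdot B_u\dd u .
\end{equation}
As $v$ is injective, it follows that $U$, $M$ and $B$ generate the same filtration. Thus $M$ is a factor with Lipschitz clock, and $\eta_2^{-p}\le F\le\eta_0^{-p}$ by \eqref{eq:apriori}.

\section{The Control Process of the Reference Model}\label{sec:control}

The state of the reference model is the forward curve, which we measure in a weighted norm:
\[
y_t(x)=\int_0^tK(t+x-u)\dd B_u,\qquad \|y\|_*=\int_0^\infty e^{-\lambda x}(1+K(x))|y(x)|\dd x,\qquad \lambda=\frac{\eta_0}3 .
\]
Note that $\|K\|_*<\infty$. By Lemma~\ref{lem:increments}, for $t\ge0$, $0\le s\le\varepsilon$ and $k<\infty$,
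\begin{equation}\label{eq:increments}
\|Y_{t+s}-Y_t\|_k\le C_k\,\omega(\varepsilon),\qquad \big\|\,\|y_{t+s}-y_t\|_*\big\|_k\le C_k\sqrt\varepsilon,\qquad \sqrt\varepsilon=o(\omega(\varepsilon))\ \text{ as }\varepsilon\downarrow0 .
\end{equation}
The next result therefore splits $Z$ into a regular factor and a rough one.

\begin{proposition}\label{prop:hedge}
There are bounded functions $f$ and $z$ on $L^1(e^{-\lambda x}\dd x)$, both Lipschitz with respect to $\|\cdot\|_*$, such that $\eta_2^{-p}\le f\le\eta_0^{-p}$, $z<0$, and
\[
F_t=f(y_t),\qquad Z_t=z(y_t)\,g(Y_t).
\]
\end{proposition}

The second identity holds $dt\otimes\Q$-a.e., and we use it to fix a version of $Z$. The proof relies on the linearisation of a concave driver, as in El Karoui, Peng and Quenez \cite{EPQ}. For $a,b>0$ let
\[
\cR(a,b)=a^q+(p-1)a^{q-1}b-pb^q=p\big(a^q+qa^{q-1}(b-a)-b^q\big).
\]
For $a,b$ in a fixed compact subset of $(0,\infty)$, Taylor's formula gives
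\begin{equation}\label{eq:R}
c(p-1)(a-b)^2\le\cR(a,b)\le C(a-b)^2 .
\end{equation}
Define the weight
\begin{equation}\label{eq:Gamma}
\Gamma_t=\exp\Big(-pH_t+(p-1)\int_0^tF_s^{-1/p}\dd s\Big).
\end{equation}
Suppose that $(F',Z')$ solves \eqref{eq:bsde} with data $(H',M')$ in a filtration to which $F$ and $H$ are adapted. The product rule gives
\begin{equation}\label{eq:linear}
d(\Gamma_tF'_t)=-\Gamma_t\big(F_t^q-\cR(F_t,F'_t)\big)\,dt+p\Gamma_tF'_t\,d(H'_t-H_t)+\Gamma_tZ'_t\,dM'_t .
\end{equation}
This identity does not use any equation for $F$. In each application below, the stochastic integral is bounded on bounded time intervals because all other terms are, so it is a true martingale. Taking $F'=F$ yields
\begin{equation}\label{eq:GF}
d(\Gamma_tF_t)=-\Gamma_tF_t^q\,dt+\Gamma_tZ_t\,dM_t .
\end{equation}
Since $F^q\ge\eta_0F$, the process $e^{\eta_0t}\Gamma_tF_t$ is a supermartingale. Therefore
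\begin{equation}\label{eq:decay}
\E[\Gamma_t]\le Ce^{-\eta_0t},\qquad \Gamma_tF_t=\E\Big[\int_t^\infty\Gamma_sF_s^q\dd s\Bigm|\cF_t\Big].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
For $y\in L^1(e^{-\lambda x}\dd x)$ let $F^y$ be the solution for $H^y=\int_0^\cdot\eta(y(s)+Y_s)\dd s$, let $\Gamma^y$ be its weight, and set $f(y)=F_0^y$. The bounds on $F$ and \eqref{eq:decay} hold uniformly in $y$. By independence of the increments of $B$, each step of the fixed point iteration preserves the Markov property in the forward curve. In the limit,
\begin{equation}\label{eq:markov}
F_t^y=f\big(y(t+\cdot)+y_t\big).
\end{equation}
Apply \eqref{eq:linear} to the pair $(F^y,F^{y+w})$ and use \eqref{eq:decay}. This gives
\begin{multline}\label{eq:difference}
f(y+w)-f(y)=-\E\int_0^\infty\Gamma^y_s\Big(pF_s^{y+w}\big[\eta(y(s)+w(s)+Y_s)-\eta(y(s)+Y_s)\big]\\+\cR(F^y_s,F_s^{y+w})\Big)\dd s .
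\end{multline}
Dropping $\cR\ge0$, and then exchanging the two curves, we obtain
\[
|f(y+w)-f(y)|\le C\int_0^\infty e^{-\eta_0s}|w(s)|\dd s\le C\|w\|_* .
\]
With \eqref{eq:markov} and \eqref{eq:Gamma}, the first of these inequalities implies
\begin{equation}\label{eq:pathlip}
|F_s^{y+w}-F_s^y|+|\log\Gamma_s^{y+w}-\log\Gamma_s^y|\le Ce^{\lambda s}\|w\|_* .
\end{equation}
Since $2\lambda<\eta_0$, the term $\cR$ contributes at most $C\|w\|_*^2$ to \eqref{eq:difference}. By dominated convergence, $f$ has in each direction $w$ with $\|w\|_*<\infty$ the derivative
\[
Df(y)[w]=-p\,\E\int_0^\infty\Gamma_s^yF_s^y\,\dot\eta(y(s)+Y_s)\,w(s)\dd s,\qquad |Df(y)[w]|\le C\|w\|_* .
\]
Set $z(y)=Df(y)[K]$. This function is bounded, and it is negative because $\dot\eta>0$ and $K>0$. The inequality $|e^a-e^b|\le(e^a+e^b)|a-b|$, together with \eqref{eq:pathlip} and \eqref{eq:decay}, yields
\[
|z(y+w)-z(y)|\le C\int_0^\infty e^{-\eta_0s}K(s)\big(e^{\lambda s}\|w\|_*+|w(s)|\big)\dd s\le C\|w\|_* .
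\]

It remains to identify $Z$. Adding the drift $a\one_{[t,t+s]}$ to $B$ adds $asK_s$ to $y_{t+s}$, where $K_s=s^{-1}\int_0^sK(u+\cdot)\dd u$. Differentiating the Cameron--Martin formula at $a=0$ gives
\[
s^{-1}\E[F_{t+s}(B_{t+s}-B_t)\mid\cF_t]=\E\big[Df(y_{t+s})[K_s]\bigm|\cF_t\big].
\]
As $s\downarrow0$ we have $\|K_s-K\|_*\to0$, so the right side tends to $z(y_t)$ in $L^1$. The drift in \eqref{eq:bsde} is bounded, so the left side equals $\E[s^{-1}\int_t^{t+s}Z_u\sigma(Y_u)\dd u\mid\cF_t]+O(\sqrt s)$. For a.e.\ $t$ this tends to $Z_t\sigma(Y_t)$ in $L^1$, by Lebesgue's differentiation theorem.
\end{proof}

\section{The Rate of Stability}\label{sec:rate}

\subsection{Main Results}

Recall that $M$ is the reference model \eqref{eq:ref} under Assumption~\ref{ass}, and that $F$ and $F'$ are the solutions from Theorem~\ref{thm:known}.

\begin{theorem}\label{thm:lower}
There are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are a factor $M'$ and a coupling with
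\[
U'=U,\qquad\sup_{t\ge0}|M'_t-M_t|\le\varepsilon\quad\text{a.s.},
\]
such that
\begin{enumerate}[(i)]
\item $\E|F_t-F'_t|\ge c\,\omega(\varepsilon)$ for all $t\in[\varepsilon,1]$, and for $t=\varepsilon$ this holds under every coupling of $M$ and $M'$;
\item $F_0-F'_0\ge c\,(p-1)\,\omega(\varepsilon)^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
There is $m_0<\infty$ with the following property. For every $T>0$ there is $C_T>0$ such that for every $\varepsilon\in(0,1]$, every factor $M'$ and every coupling with $\|\dist\|_{m_0}\le\varepsilon$,
\begin{gather}
\E\Big[1\wedge\sup_{t\le T}\Big(|F_t-F'_t|+\Big|\int_0^tZ_s\dd U_s-\int_0^tZ'_s\dd U'_s\Big|\Big)\Big]\le C_T\,\omega(\varepsilon),\label{eq:upper1}\\
|F_0-F'_0|\le C\,\omega(\varepsilon)^2 .\label{eq:upper2}
\end{gather}
\end{theorem}

The proofs occupy Sections~\ref{sec:lower} and \ref{sec:upper}. We write $\asymp$ for equality up to constant factors as $\varepsilon\downarrow0$.

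\begin{corollary}\label{cor}
Let $m\in[m_0,\infty]$ and $T>0$. With suprema taken over factors $M'$,
\[
\sup_{\cW_m(M,M')\le\varepsilon}\ \inf_{\text{couplings}}\E\sup_{t\le T}|F_t-F'_t|\asymp\omega(\varepsilon)
\]
and, if $|\rho|<1$,
\[
\sup_{\cW_m(M,M')\le\varepsilon}|F_0-F'_0|\asymp\omega(\varepsilon)^2 .
\]
For $K(t)=t^{h-1/2}$ with $h\in(0,\frac12)$ these rates are $\varepsilon^h$ and $\varepsilon^{2h}$. Moreover, for every positive function $\varphi$ with $\varphi(0+)=0$ there is a completely monotone kernel satisfying Assumption~\ref{ass}(i) for which $\omega(\varepsilon)^2/\varphi(\varepsilon)\to\infty$.
\end{corollary}

\begin{proof}
Combine the two theorems, using that $F$ and $F'$ are bounded and that $\omega(2\varepsilon)\le\sqrt2\,\omega(\varepsilon)$. The last statement is Lemma~\ref{lem:slow}.
\end{proof}

\begin{remark}
Both clocks in Theorem~\ref{thm:lower} are Lipschitz, so \eqref{eq:controls} applies to both markets. Hence (i) is a lower bound for the optimal consumption rates, and (ii) gives $V'-V\ge c\,x^{1-R}\omega(\varepsilon)^2$ when $|\rho|<1$. If the same $W^\perp$ is used in \eqref{eq:market}, then $|\log S'-\log S|\le\varepsilon$ at all times, and the density processes of the two physical measures agree up to a factor $e^{\pm C\varepsilon}$. For a general factor, Theorem~\ref{thm:upper} is a statement about the IVC-BSDE, as is \cite[Thm.~3.15]{AGHH}. It concerns the control problem whenever the verification theorem \cite[Thm.~4.1]{AGHH} applies.
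\end{remark}

\begin{remark}
Since $U'=U$, the lower bound holds for every order $m\in[1,\infty]$ and for every way of measuring the distance between clocks. The upper bound does use our choice of $\dist$. If $|U-U'|^{1/2}$ is replaced by $|U-U'|$, the two theorems place the rate for $F$ between $\omega(\varepsilon)$ and $\omega(\sqrt\varepsilon)$, and we do not determine it more precisely.
\end{remark}

\subsection{The Lower Bound}\label{sec:lower}

We first construct a martingale $P$ that is correlated with $\int\Gamma Z\dd M$, although tilting the measure by $1\pm P$ hardly moves $M$.

\begin{lemma}\label{lem:signal}
For every sufficiently small $\varepsilon$ there is a continuous $\FF^B$-martingale $P$, zero on $[0,1]$ and constant after time $2$, such that $|P|\le\frac12$,
\begin{equation}\label{eq:smalldrift}
\sup_{t\ge0}\Big|\int_0^t\frac{d\langle P,M\rangle_u}{1\pm P_u}\Big|\le\frac\varepsilon2\quad\text{for both signs},
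\end{equation}
and $\mu:=\E\int_1^2\Gamma_tZ_t\dd\langle P,M\rangle_t\ge c\,\omega(\varepsilon)$.
\end{lemma}

\begin{proof}
Write $\omega=\omega(\varepsilon)$ and
\[
\Delta_t=Y_t-\E[Y_{t+\varepsilon}\mid\cF_t]=\int_0^t\big(K(t-u)-K(t+\varepsilon-u)\big)\dd B_u .
\]
For $t\ge1$ this is a centred Gaussian variable. By Assumption~\ref{ass}(i), its variance is at least
\begin{equation}\label{eq:variance}
\int_0^\varepsilon\big(K(u)-K(2u)\big)^2\dd u\ge c\,\omega^2 .
\end{equation}
Let $I$ be the union of the intervals $[1+2j\varepsilon,1+(2j+1)\varepsilon)$ for $0\le j<\lfloor1/(2\varepsilon)\rfloor$. For $\varepsilon\le\frac14$ its length is at least $\frac14$. Define an adapted process $\beta$ by
\[
\beta_t=\sgn\Delta_t,\qquad\beta_{t+\varepsilon}=-\beta_t\qquad(t\in I),
\]
and $\beta=0$ elsewhere. Then $b_t=\int_0^t\beta_u\dd u$ satisfies $|b_t|\le\varepsilon$.

For $a\in(0,1]$ set $P_t=a\int_0^{t\wedge\tau}\beta_ug(Y_u)\dd B_u$, so that $d\langle P,M\rangle_t=a\beta_t\one_{\{t<\tau\}}\,dt$. Here $\tau$ is the first time at which $|P|$ reaches $\frac12$ or one of the two integrals in \eqref{eq:smalldrift} reaches $\frac\varepsilon2$ in absolute value, capped at $2$. The pathwise bounds then hold by construction. For $t\le\tau$, integration by parts gives
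\[
\int_0^t\frac{d\langle P,M\rangle_u}{1\pm P_u}=\frac{ab_t}{1\pm P_t}-a\int_0^tb_u\dd\Big(\frac1{1\pm P_u}\Big).
\]
The It\^o processes $1/(1\pm P)$ have bounded coefficients, so at time $\tau$ this expression has second moment at most $Ca^2\varepsilon^2$. Also $\E[P_\tau^2]\le Ca^2$. By Chebyshev's inequality we can fix $a$, independently of $\varepsilon$, such that $\Q(\tau<2)\le\frac14$.

The process $\Phi=\Gamma Z$ is bounded on $[0,2]$. Pairing $t\in I$ with $t+\varepsilon$ gives
\[
\frac\mu a=\E\int_1^\tau\beta_t\Phi_t\dd t=\int_I\E\big[\one_{\{t<\tau\}}\beta_t\,\E[\Phi_t-\Phi_{t+\varepsilon}\mid\cF_t]\big]\dd t+O(\varepsilon),
\]
where the error comes from the times with $t<\tau\le t+\varepsilon$. By Proposition~\ref{prop:hedge}, \eqref{eq:increments} and Taylor's formula for $g$,
\[
\big\|\E[\Phi_t-\Phi_{t+\varepsilon}\mid\cF_t]-w_t\Delta_t\big\|_1\le C(\sqrt\varepsilon+\omega^2)=o(\omega),\qquad w_t:=\Gamma_tz(y_t)\dot g(Y_t).
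\]
The process $w$ does not depend on $\varepsilon$, and it is strictly positive because $z<0$ and $\dot g<0$. Thus
\[
\frac\mu a=\E\int_I\one_{\{t<\tau\}}w_t|\Delta_t|\dd t+o(\omega).
\]
By \eqref{eq:variance} there is $c_1>0$ with $\Q(|\Delta_t|\le c_1\omega)\le\frac14$ for $t\in I$. Choose $c_2>0$ with $\int_1^2\Q(w_t\le c_2)\dd t\le\frac1{16}$. The last integrand is then at least $c_1c_2\omega$ on a set of $dt\otimes\Q$-measure at least $\frac12|I|-\frac1{16}\ge\frac1{16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: A coin that the clock does not see.}
Let $W$ be a Brownian motion under a measure $\Q^0$, with filtration $\mathbb G=(\cG_t)_{t\ge0}$. Let $B^0=\int\sgn(W)\dd W$ be its L\'evy transform and $Y^0_t=\int_0^tK(t-u)\dd B^0_u$. Set
\[
\tau_0=\varepsilon\wedge\inf\Big\{t:\Big|\int_0^t\sigma(Y^0_u)\dd W_u\Big|+\Big|\int_0^t\sigma(Y^0_u)\dd B^0_u\Big|\ge\frac\varepsilon2\Big\},\qquad B_t=B^0_{t\wedge\tau_0}+W_t-W_{t\wedge\tau_0}.
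\]
Then $\tau_0>0$, and $B$ is a $(\mathbb G,\Q^0)$-Brownian motion. Let $\theta$ be the sign of $W$ at the largest time of the form $2^{-j}$ that does not exceed $\tau_0$. This variable is $\cG_{\tau_0}$-measurable and a.s.\ equal to $\pm1$.

The map $W\mapsto-W$ leaves $(B^0,\tau_0)$ unchanged and reverses $\theta$. So $\theta$ is a fair sign independent of $(B^0_{\cdot\wedge\tau_0},\tau_0)$. The increments of $W$ after $\tau_0$ are independent of $\cG_{\tau_0}$. Hence $\theta$ is independent of $B$ under $\Q^0$.

Build $Y,M,U,F,Z,\Gamma$ and the martingale $P$ of Lemma~\ref{lem:signal} from $B$, and put $M^0=\int\sigma(Y)\dd W$. We have $Y=Y^0$ before $\tau_0$ and $dW=dB$ afterwards. Therefore $\langle M^0\rangle=U$ and $\sup_t|M^0_t-M_t|\le\varepsilon/2$.

\textbf{Step 2: The second factor.}
Define
\[
d\Q'=(1+\theta P_2)\,d\Q^0,\qquad M'_t=M^0_t-\int_0^t\frac{\theta\,d\langle P,M\rangle_u}{1+\theta P_u}.
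\]
The density has conditional mean $1$ given $B$, so $B$ still has the Wiener law under $\Q'$. In particular $M$ has the reference law, and we take the $\Q'$-law of $(M,M')$ as our coupling. Clearly $\langle M'\rangle=U$, and \eqref{eq:smalldrift} gives $\sup_t|M'_t-M_t|\le\varepsilon$.

We check that $M'$ is a factor under $\Q'$. The density process is $1+\theta P\in[\frac12,\frac32]$, and $\langle P,M^0\rangle=\langle P,M\rangle$ because $P$ moves only on $[1,2]$. So $M'$ is the Girsanov transform of $M^0$. It is a $(\mathbb G,\Q')$-martingale, and it inherits the predictable representation property in $\mathbb G$ \cite[Thm.~III.5.24]{JS}. Moreover, $\FF^{M'}=\mathbb G$. Indeed, $M'$ determines $U$, and hence $Y$ and $B$ by \eqref{eq:invert}. On $[0,1]$ we have $W=\int g(Y)\dd M'$, and after time $1$ we have $dW=dB$. Finally, $\cG_0$ is trivial, and Novikov's condition holds because $U$ is Lipschitz.

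\textbf{Step 3: Comparison of the solutions.}
Write $\E'$ and $\E^0$ for the two expectations. As $H'=H$, both $F$ and $F'$ take values in $[\eta_2^{-p},\eta_0^{-p}]$. Also $\E'[\Gamma_t]\le Ce^{-\eta_0t}$, because $\Gamma$ is a functional of $B$. Thus \eqref{eq:linear}, applied in $(\mathbb G,\Q')$, gives
\begin{equation}\label{eq:compare}
\Gamma_tF'_t=\E'\Big[\int_t^\infty\Gamma_s\big(F_s^q-\cR(F_s,F'_s)\big)\dd s\Bigm|\cG_t\Big].
\end{equation}
Let $t\in[\varepsilon,1]$. Then $\theta$ is $\cG_t$-measurable and $\Q'=\Q^0$ on $\cG_t$. Since $B$ is a $(\mathbb G,\Q^0)$-Brownian motion, Bayes' formula, \eqref{eq:GF} and \eqref{eq:decay} yield
\begin{align*}
\E'\Big[\int_t^\infty\Gamma_sF_s^q\dd s\Bigm|\cG_t\Big]
&=\E^0\Big[(1+\theta P_2)\Big(\Gamma_tF_t+\int_t^2\Gamma_sZ_s\dd M_s\Big)\Bigm|\cG_t\Big]\\
&=\Gamma_tF_t+\theta\,\E^0\Big[\int_1^2\Gamma_sZ_s\dd\langle P,M\rangle_s\Bigm|\cG_t\Big].
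\end{align*}
Insert this into \eqref{eq:compare}, use $\cR\ge0$, and integrate over $\{\theta=-1\}$. By independence of $\theta$ and $B$ under $\Q^0$,
\[
\E'\big[\one_{\{\theta=-1\}}\Gamma_t(F_t-F'_t)\big]\ge\frac\mu2\ge c\,\omega(\varepsilon).
\]
On $[0,1]$ the weight $\Gamma$ is bounded above and away from zero, so the first part of (i) follows.

Next, $\E|F_\varepsilon-F_0|\le C\sqrt\varepsilon=o(\omega(\varepsilon))$ by Proposition~\ref{prop:hedge} and \eqref{eq:increments}. Hence $\E'|F'_\varepsilon-F_0|\ge c\,\omega(\varepsilon)$. Since $F_0$ is a constant, these two estimates involve only the marginal laws. The triangle inequality gives the second part of (i).

Finally, \eqref{eq:compare} and \eqref{eq:decay} at $t=0$, followed by \eqref{eq:R} and (i), give
\[
F_0-F'_0=\E'\int_0^\infty\Gamma_s\cR(F_s,F'_s)\dd s\ge c(p-1)\int_\varepsilon^1\big(\E'|F_s-F'_s|\big)^2\dd s\ge c(p-1)\,\omega(\varepsilon)^2 .\qedhere
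\]
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

Under a non-adapted coupling the two BSDEs live in different filtrations and cannot be subtracted. We therefore rebuild the reference solution from the path of the second factor, and show that it nearly solves the second BSDE.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The left sides of \eqref{eq:upper1} and \eqref{eq:upper2} are bounded, so we may assume that $\varepsilon$ is small. Fix a coupling $\Q$ with $\|\dist\|_m\le\varepsilon$. Write $\omega=\omega(\varepsilon)$ and $\FF'=(\cF'_t)_{t\ge0}=\FF^{M'}$, and recall that $\sqrt\varepsilon\le C\omega$.

We write $X_t=\cO(a)$ if for every $k<\infty$ there are constants $m_k$ and $C_k$, independent of $\varepsilon$, $M'$ and the coupling, such that
\[
\|X_t\|_k\le C_k(1+t)^{C_k}\,a\qquad\text{for all }t\ge0,\text{ provided that }m\ge m_k .
\]
By the inequalities of H\"older and Minkowski, $\cO(a)\cO(b)=\cO(ab)$, and $\cO(a)$ is preserved by integration over $[0,t]$ and by convolution with $L$. The final estimates use finitely many values of $k$, and this determines $m_0$.

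\textbf{Step 1: Localisation.}
Let $T_\varepsilon=\varepsilon^{-1/8}$ and $A=\{\dist\le\varepsilon^{3/4}\}$. Then $\Q(A^c)\le\varepsilon^{m/4}$, and on $A$ we have $|U-U'|\le\varepsilon$ on $[0,2T_\varepsilon]$. The martingale $\Q(A\mid\cF'_t)$ is continuous by the representation property. Put
\[
\tau=T_\varepsilon\wedge\inf\{t:\Q(A\mid\cF'_t)\le\tfrac12\}.
\]
Doob's inequality gives $\Q(\tau<T_\varepsilon)\le2\varepsilon^{m/4}$. For $t\ge T_\varepsilon$ we have $1\le t^{16}\varepsilon^2$. Hence $\one_{\{\tau\le t\}}=\cO(\varepsilon^2)$.

On an $\cF'_t$-measurable event disjoint from $A$, the probability $\Q(A\mid\cF'_t)$ vanishes. This gives the first of the bounds
\begin{equation}\label{eq:local}
U'_t-U'_s\le C(t-s)+2\varepsilon,\qquad F'_t\ge c\qquad(s\le t\le\tau).
\end{equation}
The second follows from \eqref{eq:apriori}, because $H'_{t+1}-H'_t\le C$ on $A$.

From now on $M'$ and $U'$ are stopped at $\tau$, and $H'_t=\eta_0t+\eta_1U'_t$. The solution $(F',Z')$ is unchanged, and we use its equation only on $[0,\tau]$. We then have
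\begin{equation}\label{eq:close}
\sup_{s\le t}|M_s-M'_s|=\cO(\varepsilon),\qquad\sup_{s\le t}|U_s-U'_s|=\cO(\varepsilon^2).
\end{equation}
On $A\cap\{t<\tau\}$ this follows from the definition of $\dist$. The complement has indicator $\cO(\varepsilon^2)$, and both suprema are $\cO(1)$ by \eqref{eq:local} and the Burkholder--Davis--Gundy (BDG) inequality.

\textbf{Step 2: Reconstruction of the state.}
For $t<0$ set $Y_t=B_t=M_t=M'_t=0$ and $U_t=U'_t=v(0)t$. For a process $X$ write $\bar X_t=\varepsilon^{-1}\int_{t-\varepsilon}^tX_s\dd s$. Let $\iota$ be the projection onto $[v(-1/\omega),v(1/\omega)]$ followed by $v^{-1}$. Define the $\FF'$-adapted processes
\begin{align*}
\hat Y_t&=\iota\big(\varepsilon^{-1}(U'_t-U'_{t-\varepsilon})\big),&
\hat B_t&=(L*\hat Y)_t+g(\hat Y_t)(M'_t-\bar M'_t),\\
\hat y_t(x)&=K(x)\hat B_t+\int_0^t\dot K(t+x-u)\hat B_u\dd u,&
\hat F_t&=f(\hat y_t),\qquad\hat Z_t=z(\hat y_t)g(\hat Y_t).
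\end{align*}
Let $Y^\circ$ and $Z^\circ$ be the $\FF^B$-adapted processes obtained in the same way from $(U,M)$. We claim that
\begin{equation}\label{eq:read}
\hat F_t-F_t=\cO(\omega^2),\qquad\hat Z_t-Z_t=\cO(\omega),\qquad\hat Z_t-Z^\circ_t=\cO(\varepsilon).
\end{equation}

Expand $v(Y_s)$ around $\bar Y_t$ for $s\in[t-\varepsilon,t]$. The linear term averages to zero, so by \eqref{eq:increments} and \eqref{eq:close},
\begin{equation}\label{eq:spot}
\varepsilon^{-1}(U'_t-U'_{t-\varepsilon})=v(\bar Y_t)+d_t,\qquad d_t=\cO(\omega^2).
\end{equation}
Let $v_*(x)=\min_{|u-x|\le1}\dot v(u)$. Since $\bar Y_t=\cO(1)$, Assumption~\ref{ass}(ii) gives $1/v_*(\bar Y_t)=\cO(1)$. On the event where $|\bar Y_t|+1\le1/\omega$ and $|d_t|\le v_*(\bar Y_t)$, we have $|\hat Y_t-\bar Y_t|\le|d_t|/v_*(\bar Y_t)$. By Markov's inequality the complement has indicator $\cO(\omega^3)$, and $|\hat Y_t|\le1/\omega$ everywhere. Hence $\hat Y_t-\bar Y_t=\cO(\omega^2)$, and so $\hat Y_t-Y_t=\cO(\omega)$.

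By \eqref{eq:invert}, $L*\bar Y=\bar B$. Thus $(L*\hat Y)_t=\bar B_t+\cO(\omega^2)$. Further, \eqref{eq:close} and the BDG inequality give
\[
g(\hat Y_t)(M'_t-\bar M'_t)=g(Y_{t-\varepsilon})(M_t-\bar M_t)+\cO(\omega\sqrt\varepsilon)=B_t-\bar B_t+\cO(\omega\sqrt\varepsilon).
\]
Therefore $\hat B_t-B_t=\cO(\omega^2)$. By integration by parts, $y_t$ is given by the formula for $\hat y_t$ with $B$ in place of $\hat B$. Since $\int_0^t|\dot K(t+x-u)|\dd u\le K(x)$ and $\|K\|_*<\infty$, we get $\|\hat y_t-y_t\|_*=\cO(\omega^2)$. Proposition~\ref{prop:hedge} now gives the first two estimates in \eqref{eq:read}.

The same argument shows that $Y^\circ_t-Y_t=\cO(\omega)$. By Assumption~\ref{ass}(ii) and \eqref{eq:close},
\[
|\hat Y_t-Y^\circ_t|\le C\big(1+|\hat Y_t|+|Y^\circ_t|\big)^C\,\varepsilon^{-1}\sup_{s\le t}|U_s-U'_s|=\cO(\varepsilon).
\]
Using \eqref{eq:close} again, the two versions of $\hat B_t$ differ by $\cO(\varepsilon)$, and so do the two versions of $\hat y_t$ in $\|\cdot\|_*$. This proves the third estimate.

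\textbf{Step 3: Transfer of the stochastic integral.}
Let $[s]=\varepsilon\lfloor s/\varepsilon\rfloor$ and $\hat N_t=\int_0^t\hat Z_{[s]}\dd M'_s$. This is an $\FF'$-martingale. Integrals of step processes are finite sums, so under any coupling
\[
\int_0^tZ_s\dd M_s-\hat N_t=\int_0^t(Z_s-Z^\circ_{[s]})\dd M_s+\int_0^t(Z^\circ_{[s]}-\hat Z_{[s]})\dd M_s+\int_0^t\hat Z_{[s]}\dd(M_s-M'_s).
\]
The first term is an It\^o integral in $\FF^B$ with integrand $\cO(\omega)$, so it is $\cO(\omega)$. The second is a sum of at most $1+t/\varepsilon$ terms of size $\cO(\varepsilon^{3/2})$, so it is $\cO(\sqrt\varepsilon)$. By summation by parts, the third is at most
\[
\sup_{s\le t}|M_s-M'_s|\,\Big(C+\sum_{1\le j\le t/\varepsilon}|\hat Z_{j\varepsilon}-\hat Z_{(j-1)\varepsilon}|\Big)=\cO(\varepsilon)\,\cO(\omega/\varepsilon).
\]
All three bounds also hold for the running suprema. The same summation by parts applies to $U-U'$. Hence
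\begin{equation}\label{eq:transfer}
\sup_{s\le t}\Big|\int_0^sZ_u\dd M_u-\hat N_s\Big|+\sup_{s\le t}\Big|\int_0^sZ_u\dd U_u-\int_0^s\hat Z_{[u]}\dd U'_u\Big|=\cO(\omega).
\end{equation}

\textbf{Step 4: Proof of \eqref{eq:upper1}.}
We first remove the possibly singular term $dH'$. Put $\hat\eta_t=\eta_0+\eta_1\varepsilon^{-1}(U'_t-U'_{t-\varepsilon})$ and $\gamma_t=H'_t-\int_0^t\hat\eta_s\dd s$. By \eqref{eq:local}, $\hat\eta\le C$ and $|\gamma|\le C\varepsilon$. By \eqref{eq:spot}, $\hat\eta_t=\eta(Y_t)+\cO(\omega)$. On $[0,\tau]$ the process $\tilde F=e^{-p\gamma}F'$ is bounded above and away from zero, and
\[
d\tilde F_t=p\big(\hat\eta_t\tilde F_t-e^{-\gamma_t}\tilde F_t^q\big)\,dt+e^{-p\gamma_t}Z'_t\,dM'_t .
\]
We compare it with the $\FF'$-semimartingale
\[
\check F_t=F_0+\int_0^tp\big(\hat\eta_s\hat F_s-\hat F_s^q\big)\dd s+\hat N_t .
\]
By \eqref{eq:bsde}, \eqref{eq:read} and \eqref{eq:transfer}, $\sup_{s\le t}|\check F_s-F_s|=\cO(\omega)$. The difference $D_t=(\tilde F-\check F)_{t\wedge\tau}$ satisfies
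\begin{equation}\label{eq:D}
dD_t=(\alpha_tD_t+\xi_t)\,dt+dN_t,\qquad N_t=\int_0^{t\wedge\tau}\big(e^{-p\gamma_s}Z'_s-\hat Z_{[s]}\big)\dd M'_s ,
\end{equation}
where for $t\le\tau$
\[
\alpha_t=p\hat\eta_t-p\,\frac{\tilde F_t^q-\hat F_t^q}{\tilde F_t-\hat F_t},\qquad \xi_t=\alpha_t(\check F_t-\hat F_t)+p(1-e^{-\gamma_t})\tilde F_t^q ,
\]
and for $t>\tau$ we set $\alpha_t=1$ and $\xi_t=-D_\tau$. On the diagonal the quotient is read as a derivative. The process $\alpha$ is bounded, and $\xi_t=\cO(\omega)$.

The coefficient $\alpha$ need not be positive, but $\Theta_t=\exp(-\int_0^t\alpha_s\dd s)$ still decays in mean. The function $(1-x^q)/(1-x)$ is continuous and strictly less than $1$ on $(0,\infty)$. By compactness, the quotient in $\alpha_t$ is at most $(1-c)\tilde F_t^{q-1}$. On $[0,\tau]$ the drift of $\Theta\tilde F$ is therefore at most $p\Theta\tilde F^q(1-c-e^{-\gamma})$. For small $\varepsilon$ it follows, with a smaller $c$, that $e^{ct}\Theta_t\tilde F_{t\wedge\tau}$ is a supermartingale. Thus $\E[\Theta_s/\Theta_t\mid\cF'_t]\le Ce^{-c(s-t)}$ for $s\ge t$. We also have $\Theta_s/\Theta_t\le e^{C(s-t)}$. So for all large $k$, with conjugate exponent $k^*$,
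\begin{equation}\label{eq:Theta}
\E\big[(\Theta_s/\Theta_t)^{k^*}\bigm|\cF'_t\big]^{1/k^*}\le Ce^{-c(s-t)} .
\end{equation}

The running suprema of $D$ and $N$ are $\cO(1)$, and after time $T_\varepsilon$ the process $D$ is constant while $\Theta$ decays exponentially. We may therefore solve \eqref{eq:D}:
\[
D_t=-\E\Big[\int_t^\infty\frac{\Theta_s}{\Theta_t}\,\xi_s\dd s\Bigm|\cF'_t\Big].
\]
The conditional H\"older inequality and \eqref{eq:Theta} give $\|D_t\|_k\le C\int_t^\infty e^{-c(s-t)}\|\xi_s\|_k\dd s$. Hence $D_t=\cO(\omega)$, and then $N_t=\cO(\omega)$ by \eqref{eq:D}. By the Doob and BDG inequalities, $\sup_{s\le t}|N_s|$ and $\langle N\rangle_t^{1/2}$ are $\cO(\omega)$, and so is $\sup_{s\le t}|D_s|$. Since $F$ and $F'$ are bounded and $\one_{\{\tau\le t\}}=\cO(\varepsilon^2)$,
\begin{equation}\label{eq:first}
\sup_{s\le t}|F_s-F'_s|=\cO(\omega).
\end{equation}
Moreover, by the Cauchy--Schwarz inequality,
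\[
\int_0^{t\wedge\tau}|Z'_s-\hat Z_{[s]}|\dd U'_s\le C\big(\langle N\rangle_tU'_t\big)^{1/2}+C\varepsilon U'_t=\cO(\omega).
\]
Together with \eqref{eq:transfer} and $\Q(\tau\le T)\le C_T\varepsilon^2$, this proves \eqref{eq:upper1}.

\textbf{Step 5: Proof of \eqref{eq:upper2}.}
Let $\hat\Gamma$ be the weight \eqref{eq:Gamma} built from $(H',\hat F)$. It is $\FF'$-adapted, and $\ell_t=\log(\hat\Gamma_t/\Gamma_t)=\cO(\omega^2)$ by \eqref{eq:close} and \eqref{eq:read}. Set $T_*=2\eta_0^{-1}\log(1/\omega)$. By \eqref{eq:linear} and \eqref{eq:GF},
\begin{align*}
F'_0&=\E\Big[\hat\Gamma_{T_*\wedge\tau}F'_{T_*\wedge\tau}+\int_0^{T_*\wedge\tau}\hat\Gamma_t\big(\hat F_t^q-\cR(\hat F_t,F'_t)\big)\dd t\Big],\\
F_0&=\E\Big[\Gamma_{T_*}F_{T_*}+\int_0^{T_*}\Gamma_tF_t^q\dd t\Big].
\end{align*}
Both weights are at most $e^{(p-1)\eta_2t}$, which on $[0,T_*]$ is bounded by a fixed power of $1/\omega$. For any $j$ and sufficiently large $m$, the events $\{\tau\le T_*\}$ and $\{|\ell_t|>1\}$, $t\le T_*$, each have probability at most $C_j\omega^j$. They therefore contribute at most $C\omega^2$. Outside these events $|\hat\Gamma_t-\Gamma_t|\le2\Gamma_t|\ell_t|$. With \eqref{eq:R} we obtain
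\[
|F_0-F'_0|\le C\omega^2+C\,\E[\Gamma_{T_*}]+C\int_0^{T_*}\E\Big[\Gamma_t\big(|\ell_t|+|\hat F_t-F_t|+|\hat F_t-F'_t|^2\big)\Big]\dd t .
\]
By \eqref{eq:decay}, $\E[\Gamma_{T_*}]\le C\omega^2$ and, as in \eqref{eq:Theta}, $\|\Gamma_t\|_{k^*}\le Ce^{-ct}$ for large $k$. The sum in the inner bracket is $\cO(\omega^2)$ by \eqref{eq:read} and \eqref{eq:first}. H\"older's inequality completes the proof.
\end{proof}

\section{Comparison with Volterra Heston Models with $L^1$ Kernels}\label{sec:heston}

We now drop Assumption~\ref{ass} and let $M$ be the Volterra Heston factor of \cite[Sec.~5.1]{AGHH}, under the assumptions made there. Under $\Q$,
\[
U=G_0+K*(-\tilde\kappa U+\nu M),
\]
where $G_0$ is deterministic, $\tilde\kappa\in\R$ and $\nu>0$. The kernel $K\in L^1_{\mathrm{loc}}$ has a non-negative and non-increasing resolvent of the first kind. Every non-zero locally integrable completely monotone kernel is allowed, including the fractional kernels with $h\in(-\frac12,\frac12]$.

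\begin{theorem}\label{thm:heston}
Let $|\rho|=1$. Let $M'$ be a factor that is coupled with the Volterra Heston factor $M$ in such a way that $\sup_{t\ge0}(|M_t-M'_t|+|U_t-U'_t|)\le\varepsilon$ a.s. Then
\[
\sup_{t\ge0}|\log F_t-\log F'_t|\le C\varepsilon\quad\text{a.s.},
\]
where $C$ depends only on $\eta_1$, $\tilde\kappa$ and $\nu$.
\end{theorem}

\begin{proof}
Let $Q(x)=-\eta_1-\tilde\kappa x+\frac{\nu^2}2x^2$, and let $\psi_-$ be its negative root. By the proof of \cite[Thm.~5.2]{AGHH}, the equation $\psi=K*Q(\psi)$ has a solution with values in $[\psi_-,0]$, and
\[
\E[e^{-\eta_1U_s}\mid\cF^M_t]=a_sE^s_t,\qquad E^s=\cE\big(\nu\psi(s-\cdot)\cdot M\big),\qquad t\le s,
\]
with $a_s=\E[e^{-\eta_1U_s}]$. The function $\psi$ is continuous, and it is monotone by Lemma~\ref{lem:monotone}. So $\psi$ and $\psi^2$ have total variation at most $|\psi_-|$ and $\psi_-^2$.

Let $\tilde E^s$ be the same stochastic exponential with $M'$ in place of $M$. Pathwise integration by parts gives $|\log E^s_t-\log\tilde E^s_t|\le C\varepsilon$ for all $t\le s$. In particular $\tilde E^s$ is bounded, so it is a true $\FF^{M'}$-martingale. Write $\approx$ for equality up to a factor in $[e^{-C\varepsilon},e^{C\varepsilon}]$. Then $e^{-\eta_1U'_s}\approx e^{-\eta_1U_s}=a_sE^s_s\approx a_s\tilde E^s_s$, and hence
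\[
\E[e^{-\eta_1U'_s}\mid\cF^{M'}_t]\approx a_s\tilde E^s_t\approx\E[e^{-\eta_1U_s}\mid\cF^M_t].
\]
Since $p=1$, we have $F_t=e^{\eta_1U_t}\int_t^\infty e^{-\eta_0(s-t)}\E[e^{-\eta_1U_s}\mid\cF^M_t]\dd s$, and likewise for $F'$. Thus $F_t\approx F'_t$ for each $t$, and by continuity for all $t$ at once.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower}(i) includes the case $|\rho|=1$, and its perturbations are of the kind allowed in Theorem~\ref{thm:heston}. For one and the same fractional kernel with $h\in(0,\frac12)$, such perturbations can therefore move $F$ by the order $\varepsilon^h$ in the model \eqref{eq:ref}, but only by the order $\varepsilon$ in the Heston model.
\end{remark}

\appendix
\section{Auxiliary Results and Proofs}\label{app}

\begin{lemma}\label{lem:increments}
Under Assumption~\ref{ass}(i), the estimates \eqref{eq:increments} hold.
\end{lemma}

\begin{proof}
For $a\ge b\ge0$ we have $(a-b)^2\le a^2-b^2$. Hence, for $x\ge0$ and $s\le\varepsilon$, the centred Gaussian variable $y_{t+s}(x)-y_t(x)$ has variance
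\[
\int_x^{x+s}K(u)^2\dd u+\int_x^{x+t}\big(K(u)-K(u+s)\big)^2\dd u\le2\int_x^{x+\varepsilon}K(u)^2\dd u .
\]
For $x=0$ this gives the first estimate. For $x>0$ the bound is at most $2\varepsilon K(x)^2$, and Minkowski's inequality with $\|K\|_*<\infty$ gives the second. Finally, $\omega(\varepsilon)\ge\sqrt\varepsilon\,K(\varepsilon)$, and Assumption~\ref{ass}(i) forces $K(0+)=\infty$.
\end{proof}

\begin{lemma}\label{lem:slow}
For every positive function $\varphi$ with $\varphi(0+)=0$ there is a completely monotone kernel satisfying Assumption~\ref{ass}(i) such that $\omega(\varepsilon)^2/\varphi(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
Choose $1>\varepsilon_1>\varepsilon_2>\dots$ tending to zero with $\varphi\le8^{-n}$ on $(0,\varepsilon_n]$. Choose $h_n\in(0,\frac14]$ with $\varepsilon_{n+1}^{h_n}\ge\frac12$, and set
\[
K(t)=\sum_{n\ge1}2^{-n}\sqrt{2h_n}\;t^{h_n-1/2}.
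\]
The series converges on $(0,\infty)$, so $K$ is completely monotone. It satisfies $\|K\|_{L^2(0,1)}\le1$ and $K(2t)\le2^{-1/4}K(t)$. For $\varepsilon\in(\varepsilon_{n+1},\varepsilon_n]$, the $n$th term gives $\omega(\varepsilon)\ge2^{-n}\varepsilon^{h_n}\ge2^{-n-1}$. Thus $\omega(\varepsilon)^2/\varphi(\varepsilon)\ge2^{n-2}$.
\end{proof}

The last lemma is a standard comparison argument for Volterra equations, of the type used by Abi Jaber, Larsson and Pulido \cite{ALP}. We include it to cover kernels that are only locally integrable.

\begin{lemma}\label{lem:monotone}
The function $\psi$ in the proof of Theorem~\ref{thm:heston} is non-increasing.
\end{lemma}

\begin{proof}
Fix $s>0$ and put $\chi=\psi(s+\cdot)-\psi$. For some bounded function $b$,
\[
\chi=\int_0^sK(u+\cdot)\,Q(\psi(s-u))\dd u+K*(b\chi).
\]
The resolvent of the first kind $L$ has a non-increasing density $l$ on $(0,\infty)$. Hence
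\[
\big(K(u+\cdot)*L\big)(t)=1-\int_0^uK(x)\,l(t+u-x)\dd x
\]
is non-decreasing in $t$ with values in $[0,1]$. It follows that $K(u+\cdot)$ is the convolution of $K$ with a sub-probability measure. Since $Q\le0$ on $[\psi_-,0]$, we get $\chi=K*(b\chi-\pi)$ for a finite measure $\pi\ge0$.

Take $a>\sup|b|$. Because $L$ is non-negative and non-increasing, the solution $K_a$ of $K_a+aK*K_a=K$ is non-negative \cite[Thm.~2.2]{CN}. The equation for $\chi$ is equivalent to $\chi=K_a*((a+b)\chi-\pi)$. Therefore $\chi^+\le2a\,K_a*\chi^+$, and Gr\"onwall's lemma for convolution inequalities gives $\chi^+=0$.
\end{proof}

\end{document}
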